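\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{Posterior Design with Separate Encoders: Exact Key Rates, Lattice Optimality, and Multimodality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study strategic Gaussian compression when every modality has its own encoder. The encoders share a quadratic objective, commit to a code, and face an MMSE decoder. A single encoder that saw all modalities would disclose one linear statistic and keep the decoder's estimate of the rest at its prior mean. Separate encoders can approach this posterior only if they share secret randomness at or above a critical rate, however large their message rates are. We determine this rate exactly for two arbitrarily correlated modalities that enter the statistic through invertible matrices, and for the two basic designs of the multimodal model with any number of modalities. When the statistic has full rank in every modality, we also find the exact high-rate distortion. Nested lattice codes attain it, and $m$ separate encoders lose a factor $m$ in the exponent. The converse holds for all codes and blocklengths. It shows that hiding a posterior mean, although much weaker than secrecy, forces the messages to act as secret shares of the disclosed statistic.
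\end{abstract}

\section{Introduction}
\label{sec:intro}

Multimodal learning systems and sensor networks are usually built from separate encoders. Each encoder compresses one modality, and the representations meet only at the decoder. When the encoders and the decoder want the same thing, this separation costs rate but nothing else: at high rates every encoder can forward its input.

Misaligned objectives change this. Akyol \cite{akyol2026} formulates strategic semantic compression as the design of the decoder's posterior covariance. The weight on this covariance can be indefinite, so the encoder wants some directions estimated well and others not at all. The full-information and multimodal results of \cite{akyol2026} use one encoder that sees all observations. If the directions to be disclosed cut across modalities, no separate encoder can compute them, and forwarding the inputs discloses too much. This paper asks when separate encoders can nevertheless produce the optimal posterior, and at what cost.

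We let $m$ encoders share a key of rate $r\ge0$ that the decoder does not know. Suppose first that $m=2$ and that the optimal disclosure is $Y=U_1+U_2\in\R^k$, where $U_j$ is an invertible linear image of modality $j$. We show that the critical key rate is
\begin{equation}
r^\star=\big[\,h(Y)-h(U_1\mid Y)\,\big]^+ .
\label{eq:intro1}
\end{equation}
Below $r^\star$, the distortion stays bounded away from the centralized optimum at all message rates. When the bracket is negative, no key is needed. For example, two unit-variance sources with correlation $\rho$ can disclose their difference and conceal their sum without a key if $\rho>3/5$, and cannot if $\rho<3/5$. For independent sources the critical rate is one bit per sample. With enough key, the excess over the centralized optimum is
\begin{equation}
(1+o(1))\;k\,\bar a\sum_{j=1}^m e^{-2R_j/k}
\label{eq:intro2}
\end{equation}
at high message rates $R_j$, for any $m$ and any correlation. Here $\bar a$ is the geometric mean of the positive eigenvalues of the normalized weight matrix. One encoder with total rate $R$ has excess $k\bar a e^{-2R/k}$.

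The main difficulty is the converse. The objective constrains only a conditional mean. A good code with a finite key leaks an unbounded amount of information about the concealed directions, so the usual converses for secure computation do not apply. Adding a small amount of side information is not safe either, because one bit can change a conditional mean completely. We instead add noise to the decoder's own estimate of $Y$, compute its score function, and apply the Gaussian logarithmic Sobolev inequality. This shows that any $m-1$ messages say almost nothing about the noisy estimate.

The contributions are:
(i) a lower bound on the key rate for every nondegenerate quadratic objective;
(ii) a lattice scheme with finite key rate for every design with algebraic coefficients;
(iii) the threshold \eqref{eq:intro1}, which decides when the direct and remote encoders of \cite{akyol2026} can together replace the full-information encoder;
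(iv) the high-rate law \eqref{eq:intro2}; and
(v) exact key rates for disclosing, and for concealing, the component common to $m$ modalities.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} states the model. Section~\ref{sec:main} proves (i)--(iv). Section~\ref{sec:impl} proves (v) and treats scaling laws. Section~\ref{sec:disc} lists what remains open, and Section~\ref{sec:concl} concludes.

\section{Related Work}
\label{sec:related}

\subsection{Rate--Distortion Theory and Structured Codes}

K\"orner and Marton \cite{km} showed that a common linear code lets a decoder recover a sum without recovering its terms. Krithivasan and Pradhan \cite{kp} carried the idea over to Gaussian sources. Their nested lattices achieve $e^{-2R_1}+e^{-2R_2}\le D/\sigma_Y^2$ for a scalar linear function $Y$. Wagner \cite{wagner} showed that lattice coding is within one bit of the optimal sum rate for the difference of two positively correlated sources of equal variance. With aligned objectives, the region of \cite{kp} is strictly suboptimal for many correlations. Our encoders use the same architecture. We show that under an indefinite objective this region is asymptotically optimal at every correlation.

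\subsection{Strategic Communication and Bayesian Persuasion}

Persuasion with commitment is due to Kamenica and Gentzkow \cite{kg}. For Gaussian states and quadratic payoffs, linear disclosure is optimal \cite{tamura,alb}. Rate constraints were introduced in \cite{alb,ltt}, and the vector semantic problem is treated in \cite{akyol2026}. These works have one sender. Cooperating senders who each see part of the state are studied in \cite{bic,jwx}, where signals are generated separately for a single decision. Here the senders code over long blocks, and we ask which resources remove the loss from separation.

\subsection{Secure Computation and Distortion-Based Secrecy}

Encoders with a common key and one message each form the model of Feige, Kilian, and Naor \cite{fkn}. Secure summation of $m$ independent uniform inputs needs $m-1$ key symbols per input symbol \cite{zs}, and tradeoffs with leakage are given in \cite{cky}. That key cost grows with the precision of the inputs, whereas ours stays finite. Secrecy measured by distortion goes back to Yamamoto \cite{yamamoto}, and one Gaussian encoder can obtain it from very little key \cite{scp}. The partition formula in Theorem~\ref{thm:multi} has the form of the partition bounds of Csisz\'ar and Narayan for secret-key capacity \cite{cn}.

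\subsection{Summary}

The achievability proof combines known tools: decoding of random lattices \cite{poltyrev}, flatness of Gaussians modulo a lattice \cite{llbs,llb}, and the replacement of a nearly uniform bin index by public randomness \cite{yag}. The converse uses fractional entropy inequalities \cite{mt} and Gaussian smoothing in the spirit of \cite{pw}. Its new step is Lemma~\ref{lem:share}. To our knowledge, the resulting key rates and the high-rate law are new.

\section{Problem Formulation}
\label{sec:model}

{\it Notation}: Logarithms are natural, $[x]^+=\max\{x,0\}$, $\|x\|_W^2=x^\top Wx$, and $\Sigma_Y=\mathrm{Cov}(Y)$. Boldface denotes a block of $n$ letters. Matrices act on blocks letter by letter, and squared norms add over letters. For $\cB\subseteq\{1,\dots,m\}$ we write $Z_\cB=(Z_j)_{j\in\cB}$, and $Z_{-j}$ omits the $j$th entry.

Let the state $X$, the semantic variable $\Theta$, and the observations $Z=(Z_1,\dots,Z_m)$ be zero-mean and jointly Gaussian, with $m\ge2$, $Z_j\in\R^{k_j}$, and $\Sigma_Z\succ0$. The letters are i.i.d. A code with message rates $R=(R_1,\dots,R_m)$ and key rate $r$ consists of a key $T$ with at most $e^{nr}$ values and messages
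\[
M_j=f_j(\bm Z_j,T,\omega_j)
\]
with at most $e^{nR_j}$ values. The key, the private seeds $\omega_j$, and the source are mutually independent. The decoder knows the code and sees only $M=(M_1,\dots,M_m)$. A hat denotes conditional expectation given $M$. The decoder's best response is $\hat{\bm X}$, and the encoders' distortion is
\[
D_e=\tfrac1n\E\|\bm\Theta-\hat{\bm X}\|_{W_e}^2,\qquad W_e\succ0 .
\]

Write $\E[X\mid Z]=L_XZ$ and $\E[\Theta\mid Z]=L_\Theta Z$, and put
\[
\Psi=L_\Theta^\top W_eL_X+L_X^\top W_eL_\Theta-L_X^\top W_eL_X .
\]
We assume throughout that $\Psi$ is nonsingular and indefinite. Let $a_1,\dots,a_p$ be the positive eigenvalues of $\Sigma_Z^{1/2}\Psi\Sigma_Z^{1/2}$, and let $\bar a$ be their geometric mean. Let $F$ be the image under $\Sigma_Z^{1/2}$ of its negative eigenspace. We call $F$ the \emph{design}. Every proper nonzero subspace is a design, since $X=Z$, $W_e=I$, and $\Theta=(\Psi+I)Z/2$ realize any symmetric $\Psi$.

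Choose a matrix $A=[A_1\ \cdots\ A_m]$ with $p$ rows and kernel $F$, and define
\[
Y=AZ=\sum_jA_jZ_j,\qquad \bar Z=\E[Z\mid Y].
\]
The next lemma is the standard reduction \cite{tamura,akyol2026}, in the form that we need.

\begin{lemma}
\label{lem:excess}
There are a constant $D_\infty$ and matrices $\Phi_+,\Phi_-\succ0$, with $\det(\Phi_+\Sigma_Y)=\bar a^{\,p}$, such that every code has $D_e=D_\infty+\Delta$, where
\begin{equation}
\Delta=\tfrac1n\E\|\bm Y-\hat{\bm Y}\|_{\Phi_+}^2+\tfrac1n\E\big\|\E[\bm Z-\bar{\bm Z}\mid M]\big\|_{\Phi_-}^2 .
\label{eq:excess}
\end{equation}
Moreover, $\Delta$ and $\frac1n\E\|\hat{\bm Z}-\bar{\bm Z}\|^2$ agree up to constant factors that do not depend on the code.
\end{lemma}

\begin{proof}
The Markov chain $M-\bm Z-(\bm X,\bm\Theta)$ gives $\hat{\bm X}=L_X\hat{\bm Z}$ and $\hat{\bm\Theta}=L_\Theta\hat{\bm Z}$. Hence $nD_e=\E\|\bm\Theta\|_{W_e}^2-\E\langle\hat{\bm Z},\Psi\hat{\bm Z}\rangle$. Let $(Y,Y')$ be the coordinates of $\Sigma_Z^{-1/2}Z$ in an orthonormal eigenbasis, with eigenvalues $a_i$ for $Y$ and $-b_i<0$ for $Y'$. Then
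\[
\E\langle\hat{\bm Z},\Psi\hat{\bm Z}\rangle=\sum_ia_i\big(n-\E\|\bm Y_i-\hat{\bm Y}_i\|^2\big)-\sum_ib_i\E\|\hat{\bm Y}'_i\|^2 .
\]
In these coordinates $Z-\bar Z=(0,Y')$ and $\hat Z-\bar Z=(\hat Y-Y,\hat Y')$, which proves both claims. Any other choice of $A$ changes $Y$ by an invertible matrix.
\end{proof}

Thus $D_\infty$ is the centralized optimum at unlimited rate, attained by disclosing $Y$. Let $\Delta^\star(R,r)$ be the infimum of $\Delta$ over all blocklengths and codes. The \emph{critical key rate} is
\[
r^\star=\inf\big\{r\ge0:\ \inf_R\Delta^\star(R,r)=0\big\}.
\]
By Lemma~\ref{lem:excess}, it depends on the objective only through $F$. We say that \emph{no key is needed} if $\inf_R\Delta^\star(R,0)=0$.

\section{Main Results}
\label{sec:main}

We first prove a converse for all designs, and then give a lattice scheme. The last two subsections show that they match when $Y$ has full rank in every modality. The letter $c$ denotes constants that do not depend on $n$ or on the code.

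\subsection{Converse: Concealment Forces Secret Sharing}

The \emph{score} of a random vector is the gradient of its log-density, evaluated at the vector. We use two classical facts. If $\zeta$ has finite second moment and $G$ is an independent standard Gaussian, then $\frac{d}{ds}h(\zeta+\sqrt sG)$ is half the mean squared norm of the score of $\zeta+\sqrt sG$ (de Bruijn's identity \cite{stam}). If $\zeta$ has score $\rho$, then
\begin{equation}
D\big(P_\zeta\,\|\,\cN(0,\Sigma)\big)\le\tfrac12\|\Sigma\|_{\mathrm{op}}\,\E\|\rho+\Sigma^{-1}\zeta\|^2
\label{eq:lsi}
\end{equation}
(the logarithmic Sobolev inequality \cite{gross}).

\begin{lemma}
\label{lem:score}
Let $\Xi\sim\cN(0,\Gamma)$ and $\E\|\zeta-\Xi\|^2\le w$. Let $G$ be a standard Gaussian independent of $(\zeta,\Xi)$, and let $\rho_s$ be the score of $\zeta_s=\zeta+\sqrt sG$. Then, for every $\tau>0$,
\[
\E\|\rho_\tau+(\Gamma+\tau I)^{-1}\zeta_\tau\|^2\le4w/\tau^2 .
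\]
\end{lemma}

\begin{proof}
Put $\Gamma_s=\Gamma+sI$, $e_s=\rho_s+\Gamma_s^{-1}\zeta_s$, and $d(s)=D(P_{\zeta_s}\|\cN(0,\Gamma_s))$. Joint convexity of relative entropy gives
\[
d(s)\le\E\,D\big(\cN(\zeta,sI)\,\|\,\cN(\Xi,sI)\big)\le w/(2s).
\]
De Bruijn's identity and $\E[\rho_s\zeta_s^\top]=-I$ give $d'(s)=-\frac12\E\|e_s\|^2$.

For $s<\tau$, realize $\zeta_\tau$ as $\zeta_s+N$ with independent $N\sim\cN(0,(\tau-s)I)$. Differentiating the convolution in either factor gives $\rho_\tau=\E[\rho_s\mid\zeta_\tau]$ and $(\tau-s)\rho_\tau=-\E[N\mid\zeta_\tau]$. Therefore $\Gamma_\tau e_\tau=\Gamma_s\E[e_s\mid\zeta_\tau]$. Since $\|\Gamma_\tau^{-1}\Gamma_s\|_{\mathrm{op}}\le1$, we have $\E\|e_\tau\|^2\le\E\|e_s\|^2$. Integrating over $s\in[\tau/2,\tau]$ gives $\frac\tau4\E\|e_\tau\|^2\le d(\tau/2)\le w/\tau$.
\end{proof}

Call a set $\cB$ of encoders \emph{spanning} if the matrix $[A_j]_{j\in\cB}$ has rank $p$.

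\begin{lemma}
\label{lem:share}
Let $\cB$ be spanning and let a code have $\Delta\le1$. Let $\cG$ be a random variable such that $\bm Y=\phi(\cG)+\bm\Xi'$, where $\bm\Xi'$ has i.i.d.\ $\cN(0,\Gamma')$ letters and $\Gamma'\succ0$. Then
\[
I(\cG;M_\cB\mid M_{\cB^c})\ge n\big[h(Y)-h(\Xi')-c\Delta^{1/3}\big],
\]
where $c$ depends only on $\Sigma_Z$, $\Psi$, $A$, and $\Gamma'$.
\end{lemma}

\begin{proof}
Since $M$ is finite-valued, $\Delta>0$. Put $\tau=\Delta^{1/3}$ and $\tilde{\bm Y}=\hat{\bm Y}+\sqrt\tau\bm G$, with $\bm G$ standard Gaussian and independent of everything else. Write $\bm a\approx\bm b$ if $\E\|\bm a-\bm b\|^2\le cn\tau$. Then $\tilde{\bm Y}\approx\bm Y$ and $\hat{\bm Z}\approx\bar{\bm Z}$. We first prove
\begin{equation}
h(\tilde{\bm Y}\mid M_{\cB^c})\ge n[h(Y)-c\tau].
\label{eq:share}
\end{equation}

\emph{Step 1: the score given the other sources.} Write $\E[Y\mid Z_{\cB^c}]=LZ$ and $\Xi=Y-LZ$. The covariance $\Gamma$ of $\Xi$ is positive definite, because $\cB$ is spanning and $\Sigma_Z\succ0$. The block $\bm\Xi$ is independent of $\mathcal F=(\bm Z_{\cB^c},M_{\cB^c})$, and $L\bm Z$ is a function of $\mathcal F$. Apply Lemma~\ref{lem:score} conditionally on $\mathcal F$ to $\zeta=\hat{\bm Y}-L\bm Z$, and average. Since $\E\|\zeta-\bm\Xi\|^2=\E\|\hat{\bm Y}-\bm Y\|^2\le cn\tau^3$, the conditional score of $\tilde{\bm Y}$ given $\mathcal F$ satisfies
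\begin{equation}
\rho_{\mathcal F}\approx-(\Gamma+\tau I)^{-1}(\tilde{\bm Y}-L\bm Z).
\label{eq:step1}
\end{equation}

\emph{Step 2: concealment.} We have $L\bar Z=\E[LZ\mid Y]=(I-\Gamma\Sigma_Y^{-1})Y$. Hence
\begin{equation}
\E[\tilde{\bm Y}-L\bm Z\mid M,\bm G]=\tilde{\bm Y}-L\hat{\bm Z}\approx\tilde{\bm Y}-L\bar{\bm Z}\approx\Gamma\Sigma_Y^{-1}\tilde{\bm Y}.
\label{eq:step2}
\end{equation}
The density of $\tilde{\bm Y}$ given $M_{\cB^c}$ is a mixture of its densities given $\mathcal F$, whose gradients are uniformly bounded. Its score is therefore $\rho=\E[\rho_{\mathcal F}\mid\tilde{\bm Y},M_{\cB^c}]$. The pair $(\tilde{\bm Y},M_{\cB^c})$ is a function of $(M,\bm G)$. By \eqref{eq:step1}, \eqref{eq:step2}, and the tower property,
\[
\rho\approx-(\Gamma+\tau I)^{-1}\Gamma\Sigma_Y^{-1}\tilde{\bm Y}\approx-\Sigma_Y^{-1}\tilde{\bm Y}.
\]

\emph{Step 3: entropy.} Let $\gamma$ be the density of $\bm Y$. By \eqref{eq:lsi}, $\E\,D(P_{\tilde{\bm Y}\mid M_{\cB^c}}\|\gamma)\le cn\tau$. Also
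\[
\E\|\tilde{\bm Y}\|^2_{\Sigma_Y^{-1}}\ge\E\|\hat{\bm Y}\|^2_{\Sigma_Y^{-1}}\ge np-cn\Delta,
\]
so $-\E\log\gamma(\tilde{\bm Y})\ge nh(Y)-cn\Delta$. Subtracting the relative entropy proves \eqref{eq:share}.

Finally, $\tilde{\bm Y}-\phi(\cG)=\bm\Xi'+(\hat{\bm Y}-\bm Y)+\sqrt\tau\bm G$. Its mean squared $\Gamma'^{-1}$-norm is at most $np+cn(\sqrt\Delta+\tau)$. The Gaussian maximum-entropy bound gives $h(\tilde{\bm Y}\mid\cG)\le n[h(\Xi')+c\tau]$. By data processing,
\[
I(\cG;M_\cB\mid M_{\cB^c})\ge I(\cG;\tilde{\bm Y}\mid M_{\cB^c})\ge h(\tilde{\bm Y}\mid M_{\cB^c})-h(\tilde{\bm Y}\mid\cG),
\]
and the lemma follows.
\end{proof}

\begin{theorem}
\label{thm:converse}
Let $\lambda_\cB\ge0$ be weights on spanning sets such that $\sum_{\cB\ni j}\lambda_\cB=1$ for every $j$. Put
\[
r_\lambda=\sum_\cB\lambda_\cB\big[I(Y;Z_{\cB^c})+h(Z_\cB\mid Z_{\cB^c})\big]-h(Z).
\]
Every code with $\Delta\le1$, of any blocklength and any message rates, satisfies $r\ge r_\lambda-c\Delta^{1/3}$. In particular, $r^\star\ge r_\lambda$.
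\end{theorem}

\begin{proof}
The messages are conditionally independent given $(\bm Z,T)$, and $\bm Z_\cB$ is conditionally independent of $(T,M_{\cB^c})$ given $\bm Z_{\cB^c}$. The chain rule therefore gives
\begin{align}
H(M_\cB\mid M_{\cB^c})={}&I(\bm Z_{\cB^c},T;M_\cB\mid M_{\cB^c})+nh(Z_\cB\mid Z_{\cB^c})\nonumber\\
&-h(\bm Z_\cB\mid\bm Z_{\cB^c},T,M)+\sum_{j\in\cB}H(M_j\mid\bm Z,T).
\label{eq:chain}
\end{align}
All terms are finite because $T$ and $M$ are finite-valued. By Lemma~\ref{lem:share} with $\cG=(\bm Z_{\cB^c},T)$, the first term on the right is at least $n[I(Y;Z_{\cB^c})-c\Delta^{1/3}]$.

Since $H(M_\cB\mid M_{\cB^c})\le\sum_{j\in\cB}H(M_j\mid M_1,\dots,M_{j-1})$, we have $\sum_\cB\lambda_\cB H(M_\cB\mid M_{\cB^c})\le H(M)$. In the same way, $\sum_\cB\lambda_\cB h(\bm Z_\cB\mid\bm Z_{\cB^c},T,M)\le h(\bm Z\mid T,M)$. The weighted sum of \eqref{eq:chain} now yields
\[
H(M)\ge n\big[r_\lambda+h(Z)-c\Delta^{1/3}\big]-h(\bm Z\mid T,M)+H(M\mid\bm Z,T).
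\]
On the other hand,
\[
H(M)=I(T;M)+nh(Z)-h(\bm Z\mid T,M)+H(M\mid\bm Z,T).
\]
Comparing the two and using $I(T;M)\le nr$ proves the theorem.
\end{proof}

\subsection{Achievability: Lattice Encoders with a Partial Mask}

Call a design \emph{integral} if its statistic can be written as $Y=CU$, that is, $Y_i=\sum_jC_{ij}U_j$ for $1\le i\le\ell<m$. Here each $U_j\in\R^k$ is a rank-$k$ linear image of $Z_j$, and $C$ consists of the first $\ell$ rows of an $m\times m$ integer matrix of determinant $\pm1$. Let $C'$ consist of the remaining rows, and put
\[
S=C'U,\qquad h_i=h(S_i\mid Y,S_1,\dots,S_{i-1}),\quad1\le i\le m-\ell .
\]
For an integer $\ell\times s$ matrix $P$ of rank $s\ge1$, define
\[
G_P=(P\otimes I_k)^\top\Sigma_Y^{-1}(P\otimes I_k),\qquad v_P=\frac k2\log(2\pi e)-\frac1{2s}\log\det G_P .
\]
Let $v(Y)=\sup_Pv_P$. It is finite because $\det(P^\top P)\ge1$. For $\ell=1$ it equals $h(Y)$.

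We use the Siegel--Rogers mean value formula \cite{siegel,rogers}. The lattices of covolume $\nu$ in $\R^N$, $N\ge2$, carry a unique $SL_N(\R)$-invariant probability measure. Under it, for $1\le s<N$ and Borel $f\ge0$,
\begin{equation}
\E\sum f(x_1,\dots,x_s)=\nu^{-s}\int f,
\label{eq:siegel}
\end{equation}
where the sum runs over linearly independent $s$-tuples of lattice points. A \emph{random lattice of exponent $u$} has this law, with $N=kn$ and $\nu=e^{nu+O(1)}$.

\begin{lemma}
\label{lem:lattice}
Let $\Lambda$ be a random lattice of exponent $u$. As $n\to\infty$, the following hold on average over $\Lambda$.
\begin{enumerate}
\item[(a)] If $Y\in(\R^k)^\ell$ is a nonsingular centered Gaussian and $u>v(Y)$, then $\bm Y$ can be recovered from $\bm Y\bmod\Lambda^\ell$ with error probability $o(1)$.
\item[(b)] If $N\in\R^k$ is a nonsingular Gaussian and $u<h(N)$, then $\bm N\bmod\Lambda$ is within $o(1)$ of uniform in total variation.
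\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\|\cdot\|_*$ be the $\Sigma_Y^{-1}$-norm, and decode to the shortest vector in the coset. An error requires $\|\bm Y+y\|_*\le\|\bm Y\|_*$ for some nonzero $y\in\Lambda^\ell$. For each nonzero rational subspace of $\R^\ell$, fix a basis matrix $P$ of its integer points. In a basis of $\Lambda$, the vector $y$ is an $\ell\times kn$ integer matrix. Taking its column space shows that $y=Px$ for one of these $P$ and linearly independent $x_1,\dots,x_s\in\Lambda$.

Fix $P$, and let $\Pi$ be the $*$-orthogonal projection onto $\{Px:x\in(\R^{kn})^s\}$. The error condition is $\|\Pi\bm Y+Px\|_*\le\|\Pi\bm Y\|_*$. For any $\theta>0$, we have $\|\Pi\bm Y\|_*^2\le(1+\theta)skn$ with probability $1-o(1)$. On this event the admissible $x$ form a set of volume at most
\[
\big(2\pi e(1+\theta)\big)^{skn/2}(\det G_P)^{-n/2}=(1+\theta)^{skn/2}e^{nsv_P}.
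\]
By \eqref{eq:siegel} with small $\theta$, errors of type $P$ have probability $o(1)$.

To sum over $P$, use the pairwise bound $\exp(-\|y\|_*^2/8)$. By \eqref{eq:siegel}, errors of type $P$ have probability at most $(c/\sqrt{\det P^\top P})^n$. The subspace is determined by the integer vector of maximal minors of $P$, whose squared length is $\det P^\top P$. So the number of types with $\det P^\top P\le x$ is polynomially bounded in $x$. The bounds for types with $\det P^\top P>4c^2$ therefore sum to $o(1)$, and only finitely many types remain.

(b) Choose $u<u'<h(N)$. Let $f$ be the density of $\bm N$ restricted to the set where it is at most $e^{-nu'}$. Its mass $\alpha$ tends to one. Let $\bar f$ be its periodization on the torus $\R^{kn}/\Lambda$, which has volume $\nu$. Then $\int\bar f^2=\sum_{y\in\Lambda}\int f(x)f(x+y)\,dx$. By \eqref{eq:siegel},
\[
\E\int(\bar f-\alpha/\nu)^2=\int f^2\le e^{-nu'}.
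\]
Cauchy--Schwarz gives $\E\int|\bar f-\alpha/\nu|\le(\nu e^{-nu'})^{1/2}\to0$.
\end{proof}

\begin{lemma}
\label{lem:tv}
Suppose that two observations of an i.i.d.\ Gaussian block have joint laws with the block that are within $o(1)$ in total variation. Then the two minimum mean squared errors differ by $o(n)$.
\end{lemma}

\begin{proof}
Replace the block by zero when its squared norm exceeds twice its mean. This changes the block by $o(n)$ in mean square, and so changes both errors by $o(n)$. The new block and both of its optimal estimators lie in a ball of radius $O(\sqrt n)$. The loss of either estimator is thus $O(n)$, and its expectations under the two laws differ by $o(n)$.
\end{proof}

\begin{theorem}
\label{thm:lattice}
For an integral design, put $v=v(Y)$ and $r_{\mathrm{lat}}=\sum_i[v-h_i]^+$. Suppose that $r>r_{\mathrm{lat}}$, or that $r=0$ and $v<\min_ih_i$. For every $\eta>0$ there is $\delta>0$ with the following property. If $N_j\sim\cN(0,Q_j)$ are independent, $0\prec Q_j\preceq\delta I_k$, and $R_j\ge v-h(N_j)+\eta$ for all $j$, then
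\[
\Delta^\star(R,r)\le\E\|CN\|_{\Phi_+}^2 .
\]
In particular, $r^\star\le r_{\mathrm{lat}}$, and no key is needed if $v<\min_ih_i$.
\end{theorem}

\begin{proof}
\emph{Lattices.} Choose $u\in(v,v+\eta/2)$ and $u_i\le u$ such that $u_i<h_i$ and $\sum_i(u-u_i)<r$. In the case $r=0$, take $u_i=u<\min_ih_i$ instead. Choose $\delta$ so small that $v(Y+CN)<u$ and $h(N_j)<u$ for all admissible $Q_j$. Choose $\theta\in(0,1)$ with $h_i+\frac k2\log(1-\theta)>u_i$ for all $i$.

We need a lattice $\Lambda$ of exponent $u$, lattices $\Lambda_i\supseteq\Lambda$ of exponents $u_i$, and lattices $\Lambda_j^f\supseteq\Lambda$ of exponents $h(N_j)-\eta/2$. For $r=0$ take $\Lambda_i=\Lambda$. Start with members of the chain $e^{u/k}(\Z^{kn-1}\times2^{-b}\Z)$, $b=0,1,\dots$. They are all preserved by a subgroup of finite index in $SL_{kn}(\Z)$. Apply one matrix drawn from the invariant probability measure on the quotient of $SL_{kn}(\R)$ by this subgroup. Each image is a random lattice. We use Lemma~\ref{lem:lattice} finitely many times, so we can fix realizations for which all of its conclusions hold.

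\emph{An ideal observation.} Let the key consist of independent uniform elements $T_i\in\Lambda_i/\Lambda$. It has at most $e^{nr}$ values for large $n$. Let $\mu\in(\R^{kn}/\Lambda)^m$ be the unique solution of $C\mu=0$ and $C'\mu=T$. With $\bm N$ independent of $(\bm Z,T)$, put
\[
\Omega_j=(\bm U_j+\bm N_j+\mu_j)\bmod\Lambda .
\]
We evaluate \eqref{eq:excess} with $\Omega$ in place of $M$.

\emph{Disclosure.} We have $C\Omega=(\bm Y+C\bm N)\bmod\Lambda^\ell$. By Lemmas~\ref{lem:lattice}(a) and~\ref{lem:tv}, the first term of \eqref{eq:excess} is at most $\E\|CN\|_{\Phi_+}^2+o(1)$.

\emph{Concealment.} The observation $\Omega$ is a function of $\bm Y$, $\bm N$, and the residues $(\bm S_i+T_i)\bmod\Lambda$. Given $\bm Z$, each residue is uniform on the preimage of $\bm S_i\bmod\Lambda_i$. Put $\tilde S=S-\E[S\mid Y]$ and $\sigma=(\tilde{\bm S}_i\bmod\Lambda_i)_i$. Then $\bm Z-(\bm Y,\sigma)-\Omega$ is a Markov chain. Since $\tilde S$ is independent of $Y$ and $\E[Z-\bar Z\mid Y,\tilde S]$ is linear in $\tilde S$, it suffices to show that $\E\|\E[\tilde{\bm S}\mid\sigma]\|^2=o(n)$.

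Write $\tilde S=S'+S''$, with independent Gaussian terms of covariances $(1-\theta)\Sigma_{\tilde S}$ and $\theta\Sigma_{\tilde S}$. Given $\bm S''$ and $\bm S'_1,\dots,\bm S'_{i-1}$, the block $\tilde{\bm S}_i$ is a shift of a fixed i.i.d.\ Gaussian block with entropy $h_i+\frac k2\log(1-\theta)>u_i$ per letter. Apply Lemma~\ref{lem:lattice}(b) for $i=1,2,\dots$ in turn. It shows that $(\bm S'',\sigma)$ is within $o(1)$ of a pair in which $\sigma$ is uniform and independent of $\bm S''$. By Lemma~\ref{lem:tv}, $\E\|\E[\bm S''\mid\sigma]\|^2=o(n)$. Since $\E[\bm S''\mid\tilde{\bm S}]=\theta\tilde{\bm S}$, we have $\E[\bm S''\mid\sigma]=\theta\,\E[\tilde{\bm S}\mid\sigma]$. The second term of \eqref{eq:excess} is therefore $o(1)$.

\emph{Finite messages.} Let $\beta_j=\Omega_j\bmod\Lambda_j^f$. Given $(\bm Z,T)$, the $\beta_j$ are independent, and each is within $o(1)$ of uniform by Lemma~\ref{lem:lattice}(b). Now draw the $\beta_j$ in advance as independent uniform public variables. Let encoder $j$ sample $\Omega_j$ from its ideal conditional law given $(\bm Z_j,T,\beta_j)$. This changes the law of $(\bm Z,\Omega)$ by $o(1)$. Expression \eqref{eq:excess} is a constant plus a difference of two normalized minimum mean squared errors, so it changes by $o(1)$, by Lemma~\ref{lem:tv}.

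Given $\beta_j$, the variable $\Omega_j$ takes $[\Lambda_j^f:\Lambda]\le e^{nR_j}$ values for large $n$. Since $\beta$ is independent of $(\bm Z,T)$ and is a function of $\Omega$, the excess is an average over $\beta$ of excesses of admissible codes. Some value of $\beta$ does at least as well as the average.
\end{proof}

The scheme is not limited to rational coefficients. The next argument borrows Meyer's cut-and-project construction \cite{meyer}.

\begin{corollary}
\label{cor:alg}
If $F$ is spanned by vectors with algebraic entries, then $r^\star<\infty$.
\end{corollary}

\begin{proof}
A rational design becomes integral, with $k=1$, when each scalar coordinate is given its own encoder. The actual encoders can simulate these, so Theorem~\ref{thm:lattice} covers rational $F$.

In general, $F\subset\R^d$ is the real span of a subspace $F_0\subset\mathbb K^d$, for a number field $\mathbb K\subset\R$. As an algebra, $\mathbb K\otimes_{\mathbb Q}\R=\R\times\mathbb A$, where the first factor corresponds to this inclusion. The submodule $F_0\otimes_{\mathbb Q}\R$ splits accordingly as $F\times F'$. Let the encoders append to each coordinate of $Z$ a private, independent, nonsingular Gaussian vector in $\mathbb A$. In a rational basis of $\mathbb K$, the design $F\times F'$ for the enlarged source is rational. The appended variables are independent of $Z$, so the target posterior mean of $Z$ is still $\bar Z$.
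\end{proof}

\subsection{Full-Rank Modalities: The Critical Key Rate}

\begin{assumption}
\label{ass:rank}
Every block $A_j$ has rank $p$. We then write $k=p$ and $U_j=A_jZ_j$, so that $Y=U_1+\dots+U_m$.
\end{assumption}

This holds whenever $p\le\min_jk_j$ and $F$ is in general position. Define
\[
\kappa_j=h(Y)-h(U_j\mid Y,U_1,\dots,U_{j-1}),\qquad
\kappa=\sum_{j=1}^{m-1}\kappa_j=m\,h(Y)-h(U).
\]

\begin{theorem}
\label{thm:key}
Let Assumption~\ref{ass:rank} hold, and let $Z_1,\dots,Z_m$ be conditionally independent given $U$. (This is automatic if at most one $k_j$ exceeds $k$.) Then $[\kappa]^+\le r^\star\le\sum_{j<m}[\kappa_j]^+$. In particular,
\begin{equation}
r^\star=\big[m\,h(Y)-h(U_1,\dots,U_m)\big]^+
\label{eq:key}
\end{equation}
if $m=2$, or if $\det\Sigma_{U_j}\le\det\Sigma_Y$ for all $j$. No key is needed if $\kappa_j<0$ for all $j<m$.
\end{theorem}

\begin{proof}
\emph{Achievability:} Apply Theorem~\ref{thm:lattice} with $C=(1,\dots,1)$ and $S_j=U_j$ for $j<m$. Then $v-h_j=\kappa_j$.

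\emph{Converse:} Every singleton is spanning. Theorem~\ref{thm:converse} with unit weights on singletons gives
\[
r^\star\ge\sum_j\big[h(Y)-h(U_j\mid Z_{-j})+h(Z_j\mid Z_{-j})\big]-h(Z).
\]
Complete $U_j$ to linear coordinates $(U_j,U_j')$ of $Z_j$. The Jacobians cancel in this expression. By conditional independence, $h(Z_j\mid Z_{-j})-h(U_j\mid Z_{-j})=h(U_j'\mid U)$ and $h(Z)=h(U)+\sum_jh(U_j'\mid U)$. The bound is therefore $\kappa$.

The two bounds agree when the $\kappa_j$ have a common sign. This is trivial for $m=2$. Under the determinant condition, $\kappa_j\ge h(Y)-h(U_j)\ge0$.
\end{proof}

\begin{remark}
For unit-variance sources with correlation $\rho$ and $Y=Z_1-Z_2$, formula \eqref{eq:key} reads
\[
r^\star=\Big[\tfrac12\log\frac{4(1-\rho)}{1+\rho}\Big]^+ .
\]
Correlation can thus replace the key, for $\rho>3/5$, or increase the need for it, for $\rho<0$.
\end{remark}

\begin{corollary}
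\label{cor:three}
Let $\Theta=BX+V$ in $\R^k$, with $X,V$ independent and nonsingular. Let one encoder observe $X$ and another observe $\Theta$. The full-information optimum discloses a $k$-dimensional statistic $Y=A_1X+A_2\Theta$ with $A_2$ invertible. If $A_1$ is also invertible, then
\[
r^\star=\Big[\log\frac{\det\Sigma_Y}{|\det A_1\det A_2|\sqrt{\det\Sigma_X\det\Sigma_V}}\Big]^+ .
\]
\end{corollary}

\begin{proof}
Here $\Psi=\begin{bsmallmatrix}-W_e&W_e\\W_e&0\end{bsmallmatrix}$. It is nonsingular, and its quadratic form vanishes on $\{0\}\times\R^k$, so $p=k$. The form is negative definite on $F$. Hence $F$ meets $\{0\}\times\R^k$ only at zero, and $A_2$ is invertible. Now apply \eqref{eq:key} with $\det\Sigma_Z=\det\Sigma_X\det\Sigma_V$.
\end{proof}

Take the scalar model $\Theta=X+V$ of \cite{alb} with unit variances, and let $\varphi=(1+\sqrt5)/2$. Then $Y=\varphi X+V=\varphi^{-1}X+\Theta$. The direct and remote encoders need a key rate of $\log(\sqrt5\,\varphi^2)$ nats, about $2.55$ bits per sample, to match the full-information encoder.

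\subsection{Full-Rank Modalities: The High-Rate Distortion}

\begin{theorem}
\label{thm:rate}
Let Assumption~\ref{ass:rank} hold. Every code with $\Delta\le1$, whatever its key rate, satisfies
\begin{equation}
\Delta\ge e^{-c\Delta^{1/3}}\,k\bar a\sum_{j=1}^me^{-2R_j/k}.
\label{eq:ratebound}
\end{equation}
If $r>\sum_{j<m}[\kappa_j]^+$, or if $r=0$ and $\kappa_j<0$ for all $j<m$, then
\begin{equation}
\Delta^\star(R,r)=(1+o(1))\,k\bar a\sum_{j=1}^me^{-2R_j/k}\qquad\text{as }\min_jR_j\to\infty .
\label{eq:ratelaw}
\end{equation}
\end{theorem}

\begin{proof}
\emph{Achievability:} Fix $\eta>0$ and put $Q_j=\bar a\,e^{-2(R_j-\eta)/k}\Phi_+^{-1}$. Then $R_j=h(Y)-h(N_j)+\eta$, and $Q_j\preceq\delta I$ at high rates. Theorem~\ref{thm:lattice} gives
\[
\Delta^\star(R,r)\le\sum_j\tr(\Phi_+Q_j)=e^{2\eta/k}\,k\bar a\sum_je^{-2R_j/k}.
\]

\emph{Converse:} Write $Z=Z^\circ+\xi$, with independent Gaussian terms and $\Sigma_\xi=\frac12\lambda_{\min}(\Sigma_Z)I$. Put $\mathcal H=(\bm Z^\circ,T)$. Given $\mathcal H$, the pairs $(\bm Z_j,M_j)$ are independent. Let $K_j$ be the error covariance of $U_j$ given $(M_j,\mathcal H)$, averaged over the letters. The error covariance of $Y$ given $(M,\mathcal H)$ is then $\sum_jK_j$, so
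\begin{equation}
\Delta\ge\sum_j\tr(\Phi_+K_j).
\label{eq:sumK}
\end{equation}
The same conditional independence gives
\begin{align*}
nR_j\ge I(\bm Z_j,T;M_j)&\ge H(M_j\mid M_{-j})-H(M_j\mid\bm Z_j,T)\\
&=I(\mathcal H,\bm Z_{-j};M_j\mid M_{-j})+I(\bm Z_j;M_j\mid\mathcal H).
\end{align*}
Apply Lemma~\ref{lem:share} with $\cB=\{j\}$, $\cG=(\mathcal H,\bm Z_{-j})$, and $\Xi'=A_j\xi_j$. The first term on the last line is at least $n[h(Y)-h(A_j\xi_j)-c\Delta^{1/3}]$. By the maximum-entropy bound and concavity of $\log\det$, the second is at least
\[
I(\bm U_j;M_j\mid\mathcal H)\ge n\big[h(A_j\xi_j)-\tfrac12\log\det(2\pi eK_j)\big].
\]
Hence $R_j\ge\frac12\log(\det\Sigma_Y/\det K_j)-c\Delta^{1/3}$. The arithmetic--geometric mean inequality gives
\[
\tr(\Phi_+K_j)\ge k\det(\Phi_+K_j)^{1/k}\ge k\bar a\,e^{-2R_j/k}e^{-c\Delta^{1/3}} .
\]
With \eqref{eq:sumK}, this proves \eqref{eq:ratebound}. The achievability bound shows that $\Delta^\star\to0$, and $\eta$ is arbitrary, so \eqref{eq:ratelaw} follows.
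\end{proof}

\begin{remark}
\label{rem:leak}
Concealment is far from secrecy. In the notation of the last proof,
\[
I(\bm Z;M\mid\bm Y)\ge I(\bm U_1;M_1\mid\bm Y,\mathcal H)-nr\ge n\Big[\frac k2\log\frac1\Delta-r-c\Big],
\]
because $h(U_1\mid Y,Z^\circ)$ is finite and $\tr(\Phi_+K_1)\le\Delta$. At a fixed key rate, every sequence of codes with $\Delta\to0$ leaks unboundedly many nats per sample about directions in which the decoder's estimate is asymptotically zero.
\end{remark}

\section{Implications in Learning Systems}
\label{sec:impl}

\subsection{Multimodal Encoders: Disclosing or Concealing the Shared Component}

Consider the multimodal observation model of \cite{akyol2026} with invertible sensing matrices. After a local change of coordinates it reads
\[
Z_j=X_0+W_j\in\R^k,\qquad X_0\sim\cN(0,\Sigma_0),\qquad W_j\sim\cN(0,J_j^{-1}),
\]
with independent terms. Put $J_\cB=\sum_{j\in\cB}J_j$ and $J=\sum_jJ_j$, so that $I(X_0;Z)=\frac12\log\det(I+\Sigma_0J)$.

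The observation splits into two independent parts: the fused statistic $Z^{\mathrm f}=J^{-1}\sum_jJ_jZ_j$, which is sufficient for $X_0$, and the differences $Z_j-Z_m$. The \emph{fusion design} discloses $Z^{\mathrm f}$ and conceals the differences. The \emph{erasure design} discloses the differences and conceals $Z^{\mathrm f}$, so that the decoder's estimate of $X_0$ is zero.

\begin{theorem}
\label{thm:multi}
The critical key rates of the two designs are
\begin{align}
r^\star_{\mathrm{fus}}&=\frac12\sum_{j=1}^m\log\frac{\det J}{\det J_j}+(m-1)\,I(X_0;Z),
\label{eq:fus}\\
r^\star_{\mathrm{era}}&=\Big[\max_\pi\frac1{2(|\pi|-1)}\sum_{\cB\in\pi}\log\frac{\det J}{\det J_\cB}-I(X_0;Z)\Big]^+ .
\label{eq:era}
\end{align}
The maximum is over partitions $\pi$ of $\{1,\dots,m\}$ into at least two blocks. If the bracket in \eqref{eq:era} is negative, no key is needed for erasure.
\end{theorem}

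\begin{proof}
\emph{Fusion:} Take $U_j=J_jZ_j$. Then
\[
\det\Sigma_{U_j}=\det J_j\det(I+\Sigma_0J_j)\le\det J\det(I+\Sigma_0J)=\det\Sigma_Y,
\]
and $\det\Sigma_U=\det(I+\Sigma_0J)\prod_j\det J_j$. Theorem~\ref{thm:key} gives \eqref{eq:fus}.

\emph{Erasure, converse:} Fix $\pi$ with $b$ blocks. For $\cB\in\pi$ put $Z^\cB=J_\cB^{-1}\sum_{j\in\cB}J_jZ_j$. The vector $Z^\pi=(Z^\cB)_{\cB\in\pi}$ follows the same model, with precisions $J_\cB$ and the same fused statistic. Let $Y^\pi$ be its $b-1$ differences.

The residuals $(Z_j-Z^\cB)_{j\in\cB}$ are independent across blocks and independent of $Z^\pi$. Merge the encoders in each block, and regard the residuals as private seeds. Since $\E[Z^\pi\mid Y]=\E[Z^\pi\mid Y^\pi]$, Lemma~\ref{lem:excess} shows that codes with $\Delta\to0$ become codes with vanishing excess for the erasure design of $Z^\pi$.

In that problem the complement of each singleton is spanning. Give these sets weight $1/(b-1)$ in Theorem~\ref{thm:converse}. When one entry of $Z^\pi$ is fixed, the map from the others to $Y^\pi$ preserves volume. Each bracket in $r_\lambda$ therefore equals $h(Y^\pi)$. Also $h(Z^\pi)=h(Y^\pi)+h(Z^{\mathrm f})$. Hence
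\begin{equation}
r^\star_{\mathrm{era}}\ge\frac{h(Y^\pi)}{b-1}-h(Z^{\mathrm f}).
\label{eq:erapi}
\end{equation}
The same entropy decomposition, applied to the noises alone, gives
\begin{equation}
\frac{h(Y^\pi)}{b-1}=\frac k2\log(2\pi e)+\frac1{2(b-1)}\log\frac{\det J}{\prod_{\cB\in\pi}\det J_\cB}.
\label{eq:hYpi}
\end{equation}
Since $\mathrm{Cov}(Z^{\mathrm f})=\Sigma_0+J^{-1}$, the right side of \eqref{eq:erapi} is the expression for $\pi$ in \eqref{eq:era}.

\emph{Erasure, achievability:} The design is integral, with $U_j=Z_j$, $Y_j=Z_j-Z_m$, and $S_1=Z_m$. Here $h_1=h(Z^{\mathrm f})$. By Theorem~\ref{thm:lattice}, it suffices to bound each $v_P$ by \eqref{eq:hYpi} for some $\pi$.

Let $P$ have rank $s$. Append a zero row to $P$ and then a column of ones. The rows $g_1,\dots,g_m\in\Z^{s+1}$ of the result are nonzero and span $\R^{s+1}$. With $y_m=0$, we have $\|y\|^2_{\Sigma_Y^{-1}}=\min_z\sum_j\|y_j+z\|_{J_j}^2$. Thus $G_P$ is a Schur complement, and
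\[
\det G_P=\frac{\det G}{\det J},\qquad G=\sum_jg_jg_j^\top\otimes J_j .
\]
Choose a basis among the $g_j$, and let $E_i$ be the span of its first $i$ members. The sets $\cB_i=\{j:g_j\in E_i\setminus E_{i-1}\}$ form a partition with $s+1$ blocks. An integer change of coordinates of determinant $\pm1$ makes each $E_i$ the span of the first $i$ coordinate vectors, and does not change $\det G$. For $j\in\cB_i$, the $i$th entry of $g_j$ is then a nonzero integer, and all later entries vanish.

Let $G_i$ be the sum of the terms of $G$ with $j\in\cB_1\cup\dots\cup\cB_i$, restricted to the first $i$ block coordinates. Then $G_i$ is the sum of $\mathrm{blkdiag}(G_{i-1},0)$ and a positive semidefinite matrix whose last diagonal block dominates $J_{\cB_i}$. Taking the Schur complement of that block gives $\det G_i\ge\det J_{\cB_i}\det G_{i-1}$, where $\det G_0=1$. Hence $\det G\ge\prod_i\det J_{\cB_i}$, which is the required bound on $v_P$.
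\end{proof}

\begin{corollary}
For $m$ identical scalar modalities, each with signal-to-noise ratio $\gamma$,
\[
r^\star_{\mathrm{era}}=\frac12\Big[\frac{m}{m-1}\log m-\log(1+m\gamma)\Big]^+ .
\]
Erasure without a key is possible if $\gamma>m^{1/(m-1)}-1/m$, and impossible if $\gamma$ is below this value.
\end{corollary}

\begin{proof}
Among partitions with $s+1$ blocks, the product of the block sizes is smallest when $s$ blocks are singletons. The maximand in \eqref{eq:era} is then $\frac12\log m-\frac1{2s}\log(1-s/m)$, which increases with $s$. Take $s=m-1$.
\end{proof}

The shared component acts in opposite ways in the two designs. Each nat of $I(X_0;Z)$ adds $m-1$ nats to the key needed for fusion, and removes one nat from the key needed for erasure.

\subsection{Late Fusion and the Scaling of Semantic Precision}

The compute model of \cite{akyol2026} treats depth as a cumulative information budget $R_{\mathrm{tot}}$. For one encoder, the waterfilling solution there has excess $k\bar a\,e^{-2R_{\mathrm{tot}}/k}$ at large budgets. Suppose instead that the budget is divided among $m$ branches that meet only at the decoder. Under the hypotheses of Theorem~\ref{thm:rate}, an equal division is asymptotically optimal, and the excess is
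\[
(1+o(1))\;mk\bar a\,\exp\!\Big(-\frac{2R_{\mathrm{tot}}}{mk}\Big).
\]
The converse uses $nR_j$ only as a bound on $I(\bm Z_j,T;M_j)$. It therefore also applies to finite-valued representations whose information about their inputs is limited in this way. Neither a longer key nor redundancy among the modalities improves the law. A modality that contributes little variance to $Y$ needs the same rate as one that contributes most of it.

\section{Discussion and Future Directions}
\label{sec:disc}

\subsection{Posterior Covariance Does Not Determine the Rate}

For one encoder, the cheapest way to obtain a posterior covariance is a Gaussian posterior, and the rate is a log-determinant. For separate encoders, the posteriors produced by the optimal scheme are concentrated near cosets of a lattice. They have almost the same mean and covariance as the Gaussian target but much less entropy. Remark~\ref{rem:leak} shows that this loss of entropy is unavoidable with a finite key.

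\subsection{Modeling Assumptions and Limitations}

We have not characterized all achievable posterior covariances. Theorem~\ref{thm:rate} is exact only at high rates, and below the critical key rate we prove a gap without computing it. When a bracket in \eqref{eq:key} or \eqref{eq:era} is exactly zero, every positive key rate suffices, and we have not decided the case of no key.

For $m\ge3$, the bounds in Theorem~\ref{thm:key} differ when the $\kappa_j$ have mixed signs. We also do not know whether $r^\star$ is finite for all designs outside Theorem~\ref{thm:lattice} and Corollary~\ref{cor:alg}. The assumption that $\Psi$ is nonsingular excludes objectives that are indifferent to some directions of $Z$, such as multimodal objectives that depend only on the posterior covariance of $X_0$. These may need less key. Finally, the lattices are random, and we make no claim about computational efficiency.

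\section{Conclusion}
\label{sec:concl}

Separate encoders with an indefinite objective need a resource that a single encoder does not: secret randomness, which correlation between the sources can sometimes supply. We computed the required rate for two full-rank modalities of equal dimension and for the fusion and erasure designs with any number of modalities. For full-rank modalities we also obtained the exact high-rate distortion. Lattice codes attain all of these limits. The converses follow from one fact: to disclose a statistic while holding the decoder's other estimates at the prior mean, the encoders must split that statistic into secret shares.

\end{document}
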